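# Safety vs. Performance Beyond Ridge: Tight Entry Barriers for Convex and Finite-Precision Training in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagadeesan, Jordan and Steinhardt showed that ridge regression on a mixture of performance labels and safety labels has a slower scaling law than single-objective regression. We determine how much of this slowdown can be removed by changing the loss and the regularizer. We work in the Gaussian case of their linear model, with power-law exponent $s$ and one noiseless label per input, whose type is chosen independently of the inputs. A company may minimize any function of its weights, its training predictions and its labels. We require only that this function is convex, or else that the two leading weights are stored in at most $N^{1/(s+1)}$ bits. For large enough $N$, and safety requirements that weight safety no more than performance, the best performance loss from $N$ points is then $G+\Theta(N^{-s}+(G/N)^{s/(s+1)})$, where $G$ is the infinite-data cost of safety. This yields the market-entry threshold up to constants. The requirement on the training objective cannot be dropped: a Kakeya-type construction approximates every square-integrable learning rule on finitely many features by a nonconvex empirical risk minimizer with very precise weights.

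## 1 Introduction

A company that trains a language model must balance performance against safety, and established companies tend to face more scrutiny than new ones. Jagadeesan, Jordan and Steinhardt [JJS24] quantify how this asymmetry lowers barriers to entry. In their model, a new company with finite data can match an incumbent with infinite data. However, as the two safety requirements approach each other, the data needed to enter grows at an increasing rate. The cause is a slowdown in the scaling law for training on two objectives.

These conclusions are derived for ridge regression on a random mixture of labels. A real company could reweight its examples, use a robust loss, give safety data its own loss, or design a regularizer around the problem. There also seems to be room for such changes to help. The labels are noiseless, so fitting the two objectives separately and averaging the results has no slowdown. Can a well-designed training objective for a single model do as well?

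We show that no convex objective can, and that no objective at all can if the weights have realistic precision.

**Model and results.** We use the marketplace of [JJS24] with Gaussian inputs and objectives (Section 2). Each company decides, independently of its inputs, which examples receive safety labels. It then minimizes an arbitrary function $F(\beta,X\beta,y)$ of its weights, training predictions and labels. We call the pipeline *standard* if $F$ is convex or if the first two weights use at most $N^{1/(s+1)}$ bits. Here $s$ is the exponent of the optimal single-objective scaling law.

Let $G_I$ and $G_E$ be the performance losses that safety imposes on the incumbent and the entrant at infinite data, and let $D=G_I-G_E>0$. Suppose both companies use their best standard pipeline. For the safety thresholds considered in [JJS24], and incumbent dataset sizes $N_I$ above a problem-dependent constant, the market-entry threshold is

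$$N_E^*=\Theta\Big(\min\Big\{N_I,\;D^{-1/s}+G_E\,D^{-(s+1)/s}\Big\}\Big)$$

(Theorems 1 and 3). The faster growth under nearly even scrutiny therefore survives every standard pipeline. The third regime in $D$ and the intermediate regime in $N_I$ found for ridge regression do not.

We also construct an example that marks the limit of this lower bound. With nonconvex losses and sufficiently precise weights, empirical risk minimization can imitate any square-integrable learning rule on finitely many features (Theorem 4). Such a pipeline matches an infinite-data incumbent with $O(D^{-1/s})$ points (Corollary 5).

**Technical tool: a hidden column.** Once the direction of the first two weights is fixed, one linear combination of the first two input columns never enters the training objective. For a model that compromises between the objectives, this hidden column acts as label noise of variance at least of order $G$. The difficulty is that the direction depends on the data. We handle this with a union bound for finite-precision weights, and with a zero-counting argument for convex objectives (Section 5). Neither argument needs smoothness, separability or a bound on a condition number.

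**Discussion.** In this model, the extra barrier created by even scrutiny depends on how training is organized. It remains under any standard change of loss or regularizer, and it disappears when separately trained models are merged (Section 6).

### 1.1 Related work

Our results relate to three lines of work.

**Scaling laws with several objectives.** The closest work is [JJS24], whose lower bounds concern optimally tuned ridge regression. Jain, Montanari and Sasoglu [JMS24] study weighted training on real and surrogate data, and our upper bound uses the same idea of reweighting. Wu et al. [WCMM26] derive minimax rates for noisy data mixtures that share one regression function, so their objectives do not conflict.

Wegel et al. [WKTY25] show that directly regularizing a scalarized loss can fail in sparse multi-objective problems where a two-stage method succeeds; see also [WSPY25]. Our separation has a similar message. It allows the loss as well as the regularizer to vary, and holds with noiseless labels and a common input distribution. Averaging separately trained models is an established method [R+23], which we use only as a benchmark.

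**Limits of M-estimation.** Earlier work identifies optimal convex losses [BBEY13] and proves barriers for least squares with symmetric convex penalties [CM19] or coordinate-separable penalties [ZWJ15]. Compton and Schramm [CS26] prove a barrier for convex losses of the residuals in planted regression. Our bound treats the loss and the penalty jointly and is nonasymptotic. Hiding a column is related to the leave-one-predictor-out method [EBBLY13], and our convex argument uses Kac's counting formula [K43].

**Sets with prescribed projections.** Our example is inspired by the constructions of Davies [D52], Falconer [F86] and Csörnyei [C01]. Its building block, Lemma 10, is a form of the classical Perron tree; compare [K99]. Our contribution is to use it to encode learning rules as losses.

## 2 Model

We describe the marketplace (Section 2.1), discuss its scope (Section 2.2), and state the statistical assumptions (Section 2.3).

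### 2.1 A marketplace with general training objectives

**Regression model.** The vectors $\beta_1$ and $\beta_2$ give the performance-optimal and safety-optimal outputs. A predictor has losses $L_j(\beta)=\mathbb E_x\langle\beta-\beta_j,x\rangle^2$ for $j=1,2$. We write $\beta[j]$ for the $j$th coordinate of $\beta$, and $\bar\beta=(\beta[1],\beta[2])$.

A company receives $N$ independent inputs $x_i$, the rows of $X$. A *pipeline* consists of a label pattern $o\in\{1,2\}^N$, a number of features $2\le P<\infty$, and a real-valued Borel function $F$. These may be drawn at random, independently of $(X,\beta_1,\beta_2)$. The company obtains the labels $y_i=\langle\beta_{o(i)},x_i\rangle$ and trains

$$\hat\beta=\arg\min_\beta F(\beta,X\beta,y),$$

where $\beta\in\mathbb R^P$ is supported on the first $P$ coordinates.

**Definition 1.** We distinguish two kinds of pipeline.

- A pipeline is *convex* if $F(\cdot,\cdot,y)$ is convex for every $y$, and the minimizer over $\mathbb R^P$ almost surely exists and is unique.
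- A pipeline is *$b$-bit* if it minimizes an arbitrary $F$ over a fixed countable set $\mathcal B\subset\mathbb R^P$ on which $\bar\beta$ takes at most $2^b$ values. The minimum must be attained almost surely, and ties are broken by a fixed enumeration of $\mathcal B$.

A pipeline is *standard* if it is convex, or $b$-bit with $b\le N^{1/(s+1)}$. The exponent $s$ is defined in Section 2.3.

**Marketplace.** Under a safety threshold $\tau$, the best achievable performance is

$$\mathcal R(N,\tau)=\inf\big\{\mathbb EL_1(\hat\beta):\ \text{the pipeline is standard and }\mathbb EL_2(\hat\beta)\le\tau\big\}.$$

Expectations include the draw of $(\beta_1,\beta_2)$. For $N=\infty$, the infimum is over all predictors chosen with knowledge of $(\beta_1,\beta_2)$.

Let $L=\mathbb EL_1(\beta_2)$. As in [JJS24], the thresholds of the incumbent and the entrant satisfy

$$L/4\le\tau_I<\tau_E\le\infty. \tag{1}$$

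**Definition 2.** The *market-entry threshold* $N_E^*$ is the least $N$ such that $\mathcal R(N,\tau_E)\le\mathcal R(N_I,\tau_I)$.

### 2.2 Model discussion

**What is included.** The function $F$ may be $\sum_i\ell_i(y_i,\langle x_i,\beta\rangle)+\mathrm{pen}(\beta)$, with a different loss for each example. It may also couple the examples, as a worst-group loss does. It can be designed with full knowledge of the distributions and of the label pattern. The precision condition is mild: at the value $s=0.34$ used in [JJS24], double-precision weights satisfy it for all $N\ge700$.

**What is excluded.** The objective sees the inputs only through the predictions of the model being trained. This excludes losses that consult a second model. As in [JJS24], each input receives one label, and its type does not depend on the input.

**Evaluation.** We use the exact expected losses of the trained model. The analysis in [JJS24] uses deterministic equivalents, and its main text evaluates safety at the infinite-data predictor. Our comparisons with their rates are subject to this difference, and our proofs do not use their results.

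### 2.3 Assumptions on the regression problem

The following assumptions apply to all our results. Inputs are centered Gaussian with independent coordinates of variance $j^{-1-\gamma}$, for $j\ge1$. The pairs $(\beta_1[j],\beta_2[j])$ are independent centered Gaussians with variances $j^{-\delta}$ and correlation $\rho\in[0,1)$, independent of the inputs. This is Example 1 of [JJS24] with Gaussian inputs. We take $\gamma,\delta>0$ and put $s=\gamma+\delta$.

Rescaling the coordinates preserves Definition 1. We therefore assume that the input coordinates are standard normal and that $\beta_1[j]$ and $\beta_2[j]$ have variance $j^{-1-s}$. Then $L_j(\beta)=\|\beta-\beta_j\|^2$ and $L=2(1-\rho)\zeta(1+s)$. The constants $c,C$, and those hidden by $O$ and $\Theta$, depend only on $s$.

Write $\theta_a=(1-a)\beta_1+a\beta_2$. For every $\alpha\in[0,1]$ and every square-integrable estimator, expanding the squares gives

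$$(1-\alpha)\big(\mathbb EL_1(\hat\beta)-\alpha^2L\big)+\alpha\big(\mathbb EL_2(\hat\beta)-(1-\alpha)^2L\big)=\mathbb E\|\hat\beta-\theta_\alpha\|^2. \tag{2}$$

To a threshold $\tau\ge L/4$ we associate

$$\alpha=1-\sqrt{\min(\tau,L)/L}\in[0,\tfrac12],\qquad G=\alpha^2L.$$

By (2), every estimator with $\mathbb EL_2(\hat\beta)\le\tau$ satisfies

$$\mathbb EL_1(\hat\beta)\ge G+\mathbb E\|\hat\beta-\theta_\alpha\|^2. \tag{3}$$

In particular, $\mathcal R(\infty,\tau)=G$, attained by $\theta_\alpha$. We write $G_I,G_E$ for the values of $G$ at $\tau_I,\tau_E$, and $D=G_I-G_E$.

## 3 Warm Up: An Infinite-Data Incumbent

We begin with an incumbent that has unlimited data.

**Theorem 1.** *Under the assumptions of Section 2.3, suppose that (1) holds, $D>0$ and $N_I=\infty$. Then the market-entry threshold over standard pipelines is*

$$N_E^*=\begin{cases}\Theta\big(D^{-1/s}\big)&\text{if }D\ge G_E,\\[2pt] \Theta\big(G_E\,D^{-(s+1)/s}\big)&\text{if }D\le G_E.\end{cases}$$

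To see where the two regimes come from, note that by (3) the entrant must estimate $\theta_\alpha$ to squared error $D$. Noiseless regression does this with about $D^{-1/s}$ points. But $\theta_\alpha$ has expected squared distance at least $G_E$ from both objectives, so even a perfect model leaves residuals of that size.

These residuals are linear functions of the input and could in principle be explained. We show that a standard pipeline must nevertheless pay for them as if they were noise. Regression with noise variance $G_E$ needs about $G_ED^{-(s+1)/s}$ points. The proof is in Appendix B.

## 4 Generalized Analysis of the Market-Entry Threshold

We first state the scaling law behind Theorem 1 (Section 4.1). We then allow the incumbent to have finite data (Section 4.2), and finally go beyond standard pipelines (Section 4.3).

### 4.1 Technical tool: The optimal scaling law for standard pipelines

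Define

$$\mathcal E(N,G)=N^{-s}+(G/N)^{s/(s+1)}.$$

**Theorem 2.** *Under the assumptions of Section 2.3, let $\tau\ge L/4$. For every $N\ge1$,*

$$\mathcal R(N,\tau)\ge G+c\,\mathcal E(N,G).$$

*If $N\ge CL^{-1/s}$, then $\mathcal R(N,\tau)\le G+C\,\mathcal E(N,G)$. This upper bound is attained by weighted least squares on the leading features.*

For comparison, fix $\rho$. The excess loss of ridge regression in [JJS24] passes through the rates

$$N^{-\nu},\qquad(\alpha/N)^{\nu/(\nu+1)},\qquad\alpha N^{-\nu'/(\nu'+1)},$$

where $\nu=\min(2+2\gamma,s)$ and $\nu'=\min(1+\gamma,s)$. Theorem 2 says exactly what a better standard objective can change. Both exponents become $s$, the third rate disappears, and $\alpha$ becomes $\alpha^2$ in the second rate. The slowdown from $s$ to $s/(s+1)$ remains.

The main step of the lower bound is in Section 5, and the proof is completed in Appendix A.

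### 4.2 Finite data for the incumbent

**Theorem 3.** *Under the assumptions of Section 2.3, suppose that (1) holds, $D>0$ and $CL^{-1/s}\le N_I\le\infty$. Then the market-entry threshold over standard pipelines is*

$$N_E^*=\Theta\Big(\min\Big\{N_I,\;D^{-1/s}+G_E\,D^{-(s+1)/s}\Big\}\Big).$$

For an unconstrained entrant, this is $\Theta(\min\{N_I,G_I^{-1/s}\})$. There is no counterpart to the intermediate regime $N_I^{1/(\nu+1)}$ of [JJS24]. In that regime the entrant benefits from an inefficiency of the incumbent, which the incumbent can remove by reweighting.

### 4.3 Nonconvex losses with unrestricted precision

Our lower bound allows nonconvex objectives, and it allows unlimited precision. The next result shows that it cannot allow both at once.

**Theorem 4.** *Under the assumptions of Section 2.3, fix $N$, $P$ and a label pattern. Let $\mathcal A\in\mathbb R^P$ be any Borel function of $y$ and the first $P$ columns of $X$, with $\mathbb E\|\mathcal A\|^2<\infty$. For every $\varepsilon>0$, there are a finite set $\mathcal B\subset\mathbb R^P$ and Borel losses $\ell_i:\mathbb R^2\to\{0,1\}$ such that every measurable choice of*

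$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\sum_{i=1}^N\ell_i\big(y_i,\langle x_i,\beta\rangle\big)$$

*satisfies $\mathbb E\|\hat\beta-\mathcal A\|^2\le\varepsilon$.*

The losses inspect very low-order digits of the predictions. Near each possible output, $\mathcal B$ offers tiny adjustments of the weights. With high probability, these adjustments produce the required digits only near the output that $\mathcal A$ would choose. Applying this to the average of two separately trained models removes the slowdown.

**Corollary 5.** *Under the assumptions of Section 2.3, let $\tau\ge L/4$ and $N\ge CL^{-1/s}$. Some pipeline of the form in Theorem 4 has $\mathbb EL_2(\hat\beta)\le\tau$ and $\mathbb EL_1(\hat\beta)\le G+CN^{-s}$. In the setting of Theorem 1, such a pipeline matches the incumbent with $O(D^{-1/s})$ points.*

Both proofs are in Appendix C.

## 5 Deriving the Lower Bound

We prove a stronger statement than Theorem 2 needs: outside one fixed event of small probability, a standard pipeline is exponentially unlikely to be accurate.

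**Theorem 6.** *Under the assumptions of Section 2.3, let $\tau\ge L/4$ and $G\ge N^{-s}$. There is an event $\mathcal G$, determined by $(X,\beta_1,\beta_2)$ and of probability at least $0.99$, such that every standard pipeline satisfies*

$$\mathbb P\Big(\mathcal G\cap\big\{\|\hat\beta-\theta_\alpha\|^2<c\,(G/N)^{s/(s+1)}\big\}\Big)\le9\cdot2^{-N^{1/(s+1)}}.$$

The event $\mathcal G$ does not depend on the pipeline. By a union bound, the barrier therefore persists for large $N$ if the company tries $2^{N^{1/(s+1)}/2}$ standard pipelines and an oracle selects the best. By Fatou's lemma, the inequality also holds for limits in probability of standard pipelines, such as ridge regression with $P=\infty$.

In the proof, we condition on any randomness in the choice of pipeline.

### 5.1 The hidden column

Let $\mu=(\beta_1+\beta_2)/2$ and $\Delta=\beta_2-\beta_1$. These vectors are independent, $\mu[j]$ has variance at least $j^{-1-s}/2$, and $\theta_\alpha=\mu+(\alpha-\frac12)\Delta$.

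Put $k=\lceil(N/\min(G,1))^{1/(s+1)}\rceil$. Since $N^{-s}\le G\le\zeta(1+s)/2$, we have

$$N^{1/(s+1)}\le k\le N,\qquad N/G\le k^{s+1},\qquad c\,(G/N)^{s/(s+1)}\le k^{-s}\le G. \tag{4}$$

Write $X=[Z\ \ W]$, where $Z$ holds the first two columns. Let $J=\{3,\dots,k+3\}$, and let $W_J$ consist of the columns of $X$ indexed by $J$. Define $\mathcal G$ by the conditions

$$\|\bar\beta_1\|,\|\bar\beta_2\|\le K,\qquad|\det(\bar\beta_1,\bar\beta_2)|\ge\sqrt L/K,\qquad\|W_J\|_{\rm op}\le K\sqrt N.$$

We have $\det(\bar\beta_1,\bar\beta_2)=\det(\bar\mu,\bar\Delta)$. The independent Gaussian vectors $\bar\mu$ and $\bar\Delta/\sqrt L$ have covariances bounded above and below in terms of $s$. Also, $\mathbb E\|W_J\|_{\rm op}\le\sqrt N+\sqrt{k+1}\le3\sqrt N$. Hence $\mathbb P(\mathcal G)\ge0.99$ for a suitable $K=K(s)\ge1$.

For an angle $t$, define

$$u_t=(\cos t,\sin t),\qquad e_t=(-\sin t,\cos t),\qquad v_t=Zu_t,\qquad h_t=Ze_t.$$

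We call $v_t$ the visible column and $h_t$ the hidden column. They are independent standard Gaussian vectors. On the hyperplane $H_t=\{\beta:\bar\beta\in\mathbb Ru_t\}$, the predictions $X\beta$ do not involve $h_t$. The training objective restricted to $H_t$ is therefore measurable with respect to

$$\mathcal F_t=\sigma\big(\Delta,\ (\mu[j])_{j\notin J},\ W,\ v_t,\ y\big).$$

The event $\mathcal G$ also belongs to $\mathcal F_t$. Call $\beta$ *accurate* if $\|\beta-\theta_\alpha\|<r$, where $r^2=c_0k^{-s}$.

**Lemma 7.** *The following hold if $c_0=c_0(s)$ is small enough.*

*(a) On $\mathcal G$, every accurate $\beta$ has $\bar\beta\ne0$. Moreover, $\bar\beta_1$ and $\bar\beta_2$ are at distance at least $\sigma=\sqrt G/(4K^2)$ from the line $\mathbb R\bar\beta$.*

*(b) Fix $t$. Let $g=g_0+\langle g_1,h_t\rangle$ with $\mathcal F_t$-measurable coefficients. Given $(\mathcal F_t,g)$, the vector $h_t$ is Gaussian, possibly degenerate. Every $\mathcal F_t$-measurable $\tilde\beta\in H_t$ satisfies*

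$$\mathbb P\big(\mathcal G\cap\{\tilde\beta\text{ is accurate}\}\mid\mathcal F_t,g\big)\le4^{-k}.$$

*Proof.* (a) By (4), we may ensure that $r\le\min\{1,\sqrt G/(2K^2)\}$. The numbers $|\det(\bar\theta_\alpha,\bar\beta_j)|$, for $j=1,2$, are $\alpha$ and $1-\alpha$ times $|\det(\bar\beta_1,\bar\beta_2)|$. Since $\alpha\le1/2$, both are at least $\sqrt G/K$. For accurate $\beta$, it follows that

$$|\det(\bar\beta,\bar\beta_j)|\ge\sqrt G/K-rK\ge\sqrt G/(2K).$$

Dividing by $\|\bar\beta\|\le K+r\le2K$ proves the claim.

(b) First condition on all the variables defining $\mathcal F_t$ except $y$. Then $\mu_J$ and $h_t$ are independent centered Gaussians, with covariances $\Lambda\succeq\frac12(k+3)^{-1-s}I$ and $I$. Moreover,

$$y=y_0+W_J\mu_J+Sh_t,\qquad S=\operatorname{diag}\big(\langle\bar\beta_{o(i)},e_t\rangle\big),$$

where $y_0$ and $S$ are known. Conditioning on $y$ and then on $g$ imposes affine constraints, so $(\mu_J,h_t)$ remains Gaussian.

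By (a), the event in question is contained in the $\mathcal F_t$-measurable event $\mathcal G\cap\{\min_i|S_{ii}|\ge\sigma\}$. On that event, (4) shows that the precision matrix of $\mu_J$ given $\mathcal F_t$ satisfies

$$\Lambda^{-1}+W_J^\top S^{-2}W_J\preceq\big(2(k+3)^{s+1}+16K^6N/G\big)I\preceq C_0k^{s+1}I.$$

Here $h_t=S^{-1}(y-y_0-W_J\mu_J)$, so $g$ is affine in $\mu_J$. Conditioning on $g$ either restricts $\mu_J\in\mathbb R^{k+1}$ to a hyperplane or has no effect. In both cases, some $k$-dimensional orthogonal projection of $\mu_J$ has conditional density at most $(C_0k^{s+1}/2\pi)^{k/2}$.

Accuracy confines $\mu_J$ to a ball of radius $r$ with an $\mathcal F_t$-measurable center. A $k$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/k)^{k/2}$. The conditional probability is thus at most $(eC_0c_0)^{k/2}$, which is at most $4^{-k}$ when $c_0\le1/(16eC_0)$. ∎

By (4), Theorem 6 follows once we show that the event $A=\mathcal G\cap\{\hat\beta\text{ is accurate}\}$ has probability at most $9\cdot2^{-k}$.

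### 5.2 Finite-precision pipelines

*Proof of Theorem 6 for $b$-bit pipelines.* For each possible value $u$ of $\bar\beta$, choose $t$ with $u\in\mathbb Ru_t$. Let $\beta^u$ be the first minimizer of the objective over $\{\beta\in\mathcal B:\bar\beta=u\}$, or zero if there is none. This vector lies in $H_t$ and is $\mathcal F_t$-measurable.

The trained model equals one of these at most $2^b$ vectors. Since $b\le k$, Lemma 7(b) with $g=0$ gives $\mathbb P(A)\le2^b4^{-k}\le2^{-k}$. ∎

### 5.3 Convex pipelines

The angle of $\bar{\hat\beta}$ now ranges over a continuum. We express it as the zero of an injective function, and count that zero by an integral.

*Proof of Theorem 6 for convex pipelines.* Write $f(\beta)=F(\beta,X\beta,y)$, and denote the second argument of $F$ by $z$.

**Step 1: Smoothing.** Convolve $F$ in $(\beta,z)$ with a smooth probability density supported in a ball of radius $1/n$, and add $\|\beta\|^2/n$. The resulting convex objectives $f_n$ converge to $f$ locally uniformly.

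On any sphere centered at the unique minimizer $\hat\beta$, the minimum of $f$ exceeds $f(\hat\beta)$. For large $n$, the minimizer of $f_n$ therefore lies inside that sphere. So these minimizers converge to $\hat\beta$ almost surely. Accuracy is an open condition, and by Fatou's lemma it suffices to prove the bound for each $f_n$.

We may thus assume that $F$ is smooth in $(\beta,z)$ and that $F-\lambda\|\beta\|^2$ is convex for some $\lambda>0$.

**Step 2: An injective function of the angle.** Let $\beta(t)$ minimize $f$ over $H_t$, and write $\bar\beta(t)=\varrho(t)u_t$. By the implicit function theorem, $\beta(t)$ is a smooth function of $(t,v_t)$ for fixed $(W,y)$. In particular, it is $\mathcal F_t$-measurable. It has period $\pi$, so we regard $\mathcal T=\{t:\varrho(t)\ne0\}$ as an open subset of $\mathbb R/\pi\mathbb Z$.

Pad $e_t$ with zeros, and let $Q\beta=(-\beta[2],\beta[1],0,\dots,0)$. The gradient $\nabla f(\beta(t))$ is orthogonal to $H_t$, and $Q\beta(t)=\varrho(t)e_t$. For $t\in\mathcal T$, we can therefore define $g(t)$ by

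$$\nabla f(\beta(t))=g(t)\,Q\beta(t).$$

If $g(t)=g(t')$, then the skew-symmetry of $Q$ gives

$$\big\langle\nabla f(\beta(t))-\nabla f(\beta(t')),\ \beta(t)-\beta(t')\big\rangle=0.$$

Strong convexity forces $\beta(t)=\beta(t')$, and hence $t=t'$ because $\bar\beta(t)\neq0$. Thus $g$ is smooth and injective on $\mathcal T$. For every $\epsilon>0$, a change of variables gives

$$\frac1{2\epsilon}\int_{\mathcal T}\mathbf 1\{|g(t)|<\epsilon\}\,|g'(t)|\,dt\le1. \tag{5}$$

**Step 3: The derivative is quadratic in the hidden column.** Taking the $e_t$-component of the gradient gives

$$g(t)=\frac{\langle\nabla_\beta F,e_t\rangle+\langle\nabla_zF,h_t\rangle}{\varrho(t)}=g_0(t,v_t)+\langle g_1(t,v_t),h_t\rangle.$$

The functions $g_0,g_1$ are smooth where $\varrho\ne0$, and otherwise depend only on $(W,y)$. Since $v_t'=h_t$ and $h_t'=-v_t$,

$$g'(t)=\partial_tg_0+\langle\nabla_vg_0,h_t\rangle+\big\langle\partial_tg_1+(D_vg_1)h_t,\ h_t\big\rangle-\langle g_1,v_t\rangle.$$

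This is a polynomial of degree at most two in $h_t$, with $\mathcal F_t$-measurable coefficients.

Every polynomial $q$ of degree at most two in a Gaussian vector satisfies $\|q\|_4\le3\|q\|_2$ [J97, Theorem 5.10]. Together with Hölder's inequality $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, this gives $\|q\|_2\le9\|q\|_1$.

Let $A_t=\mathcal G\cap\{\beta(t)\text{ is accurate}\}$. On the $\mathcal F_t$-measurable event $\{t\in\mathcal T\}$, Cauchy–Schwarz and Lemma 7(b) now yield

$$\mathbb E\big[\mathbf 1_{A_t}|g'(t)|\ \big|\ \mathcal F_t,g(t)\big]\le9\cdot2^{-k}\ \mathbb E\big[|g'(t)|\ \big|\ \mathcal F_t,g(t)\big]. \tag{6}$$

**Step 4: Counting the zero.** On $A$, Lemma 7(a) shows that $\hat\beta=\beta(\hat t)$ for some $\hat t\in\mathcal T$, and then $g(\hat t)=0$. The event $A_t$ holds for all $t$ in an open interval around $\hat t$. Since $g$ is continuous and injective, it maps this interval onto a neighborhood of zero. Hence

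$$\mathbf 1_A\le\liminf_{\epsilon\downarrow0}\frac1{2\epsilon}\int_{\mathcal T}\mathbf 1_{A_t}\mathbf 1\{|g(t)|<\epsilon\}\,|g'(t)|\,dt.$$

Take expectations and use Fatou's lemma and Tonelli's theorem. Applying (6) for each fixed $t$, and then (5), gives $\mathbb P(A)\le9\cdot2^{-k}$. ∎

## 6 Discussion

We have characterized how far the scaling laws and entry thresholds of [JJS24] can be improved by a standard choice of loss and regularizer, in the Gaussian case of their model. When $D\le G_E$, the best standard pipeline needs a factor $\Omega(G_E/D)$ more data than averaging two separately trained models. An assessment of how safety rules affect entry should therefore consider whether entrants can train and combine several models.

**Limitations.** Our results concern linear predictors, Gaussian distributions and expected losses. For nonconvex objectives they concern global minimizers, and do not cover every point at which an optimizer might stop. We also do not determine how many bits are needed to remove the slowdown. For fixed $G>0$ and large $N$, we show that $N^{1/(s+1)}$ bits are too few and that some finite number is enough.

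## Appendix A. Proof of Theorem 2

### A.1 Lower bound

By (3), it suffices to bound $\mathbb E\|\hat\beta-\theta_\alpha\|^2$ from below. Condition on $X$, $\Delta$, $(\mu[j])_{j>2N}$ and $y$. The first $2N$ coordinates of $\mu$ are then Gaussian on an affine subspace of dimension at least $N$. Their variance in every direction of this subspace is at least $\frac12(2N)^{-1-s}$. Thus every estimator satisfies $\mathbb E\|\hat\beta-\theta_\alpha\|^2\ge cN^{-s}$.

If $G<N^{-s}$ or $N<5^{s+1}$, then $\mathcal E(N,G)=O(N^{-s})$ and we are done. Otherwise, Theorem 6 shows that the squared error is at least $c(G/N)^{s/(s+1)}$ with probability at least $0.99-9/32$. Combining the two bounds proves the claim. ∎

### A.2 Upper bound

Give each objective $n=\lfloor N/2\rfloor$ labels and ignore any remaining example. For $j=1,2$, let $A_j\in\mathbb R^{n\times P}$ and $y^{(j)}$ be the corresponding truncated inputs and labels. For $a\in[0,1]$, consider the convex pipeline

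$$\hat\theta_a=\arg\min_{\beta\in\mathbb R^P}\ (1-a)\|A_1\beta-y^{(1)}\|^2+a\|A_2\beta-y^{(2)}\|^2.$$

**Lemma 8.** *Suppose $n\ge20$ and $2\le P\le n/2$. Then $a\mapsto\hat\theta_a$ is continuous in mean square, and for some $C_1=C_1(s)\ge1$,*

$$\mathbb E\|\hat\theta_a-\theta_a\|^2\le C_1\big(P^{-s}+a^2LP/N\big).$$

*Proof.* We use two standard facts about an $n\times P$ standard Gaussian matrix $A$ with these dimensions.

- All singular values lie within $\sqrt P+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [DS01, Theorem II.13].
- For $t\ge1$, $\mathbb P\big(\|A^\dagger\|_{\rm op}\ge te\sqrt n/(n-P+1)\big)\le t^{-(n-P)}$ [HMT11, Proposition 10.4].

Since $n-P\ge10$, integrating these tails gives

$$\mathbb E\|(A^\top A)^{-1}\|_{\rm op}^4=O(n^{-4}),\qquad\mathbb E\|A^\top A-nI\|_{\rm op}^4=O(n^2P^2),\qquad\mathbb E\|A\|_F^4=O(n^2P^2).$$

Write $y^{(j)}=A_j\beta_j^{\le P}+\xi_j$. Given the objectives, $\xi_j$ is independent of $(A_1,A_2)$ and has law $\mathcal N(0,\|\beta_j^{>P}\|^2I)$. Moreover, $\mathbb E\|\beta_j^{>P}\|^2=O(P^{-s})$.

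With $\Gamma=(1-a)A_1^\top A_1+aA_2^\top A_2$, the normal equations give

$$\hat\theta_a-\theta_a^{\le P}=\Gamma^{-1}\Big[a(1-a)(A_2^\top A_2-A_1^\top A_1)\Delta^{\le P}+(1-a)A_1^\top\xi_1+aA_2^\top\xi_2\Big].$$

We have $\|\Gamma^{-1}\|_{\rm op}\le2\max_j\|(A_j^\top A_j)^{-1}\|_{\rm op}$. Condition on $(A_1,A_2)$ and then apply Cauchy–Schwarz. The first term has second moment $O(a^2LP/n)$, and the other two have second moments $O(P^{-s}P/n)$. The omitted coordinates of $\theta_a$ contribute $O(P^{-s})$.

The same estimates give a square-integrable bound that is uniform in $a$. Continuity follows by dominated convergence. ∎

The next lemma tunes $a$ to meet the safety threshold.

**Lemma 9.** *Let $(\tilde\theta_a)_{a\in[0,1]}$ be estimators that are continuous in mean square. Suppose that $\mathbb E\|\tilde\theta_a-\theta_a\|^2\le\epsilon_0+\epsilon_1a^2L$, with $\epsilon_0\le L/16$ and $\epsilon_1\le1/16$. For every $\alpha\in[0,3/5]$, some $a$ satisfies*

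$$\mathbb EL_2(\tilde\theta_a)\le(1-\alpha)^2L,\qquad\mathbb EL_1(\tilde\theta_a)\le\alpha^2L+30(\epsilon_0+\epsilon_1\alpha^2L).$$

*Proof.* If $a=0$ satisfies the first inequality, it satisfies both. Otherwise, note that $\mathbb EL_2(\tilde\theta_1)\le L/8\le(1-\alpha)^2L$. By continuity, some $a$ gives equality in the first inequality.

For this $a$, put $\eta^2=\mathbb E\|\tilde\theta_a-\theta_a\|^2$. Since $\mathbb EL_2(\theta_a)=(1-a)^2L$, the triangle inequality gives $|a-\alpha|\sqrt L\le\eta$. Hence $\eta^2\le\epsilon_0+2\epsilon_1(\alpha^2L+\eta^2)$, which implies $\eta^2\le3(\epsilon_0+\epsilon_1\alpha^2L)$.

Also, $\mathbb E\|\tilde\theta_a-\theta_\alpha\|^2\le4\eta^2$. Identity (2) now gives $\mathbb EL_1(\tilde\theta_a)-\alpha^2L\le4\eta^2/(1-\alpha)\le10\eta^2$. ∎

To finish the proof of Theorem 2, take

$$P=\Big\lfloor\frac1{16C_1}\min\big\{N,\ (N/G)^{1/(s+1)}\big\}\Big\rfloor,$$

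where $N/0=\infty$. If $N\ge CL^{-1/s}$, the minimum is at least $C^{1/(s+1)}L^{-1/s}$. For large $C$, Lemma 8 therefore applies, and so does Lemma 9 with $\epsilon_0=C_1P^{-s}$ and $\epsilon_1=C_1P/N$. The resulting pipeline is safety compliant and has excess loss $O(P^{-s}+GP/N)=O(\mathcal E(N,G))$. ∎

## Appendix B. Proofs of Theorems 1 and 3

Theorem 1 is the case $N_I=\infty$ of Theorem 3. Extend $\mathcal E$ to real $N>0$, with $\mathcal E(\infty,G)=0$. Put

$$N_D=\max\{D^{-1/s},\,G_ED^{-(s+1)/s}\},\qquad N^\circ=\min\{N_I,N_D\}.$$

Then $D\le\mathcal E(N_D,G_E)\le2D$. Since $G_I=G_E+D$ and $(D/N_I)^{s/(s+1)}\le\max\{D,N_I^{-s}\}$,

$$\mathcal E(N_I,G_E)\le\mathcal E(N_I,G_I)\le2\mathcal E(N_I,G_E)+D.$$

Applying Theorem 2 to the incumbent gives

$$\mathcal R(N_I,\tau_I)-G_E=\Theta\big(D+\mathcal E(N_I,G_E)\big)=\Theta\big(\mathcal E(N^\circ,G_E)\big).$$

For $\lambda\ge1$, we have $\mathcal E(\lambda N,G)\le\lambda^{-s/(s+1)}\mathcal E(N,G)$. The lower bound in Theorem 2 therefore rules out entry for $N<c'N^\circ$.

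The upper bound gives entry at $N=\lceil C'N^\circ\rceil$ for large $C'$. It applies because $D\le L/4$, so that $N^\circ=\Omega(L^{-1/s})$. This also shows that $N^\circ=\Omega(1)$, so rounding changes only the constant. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

### C.1 A set with large and small projections

**Lemma 10.** *For all $M\ge1$ and $\epsilon>0$, there are $\kappa,\omega>0$ and an integer $n$ such that the sets*

$$\Sigma(h)=\Big\{\sum_{j=1}^nu_j2^{-j}(1-\kappa jh):\ u\in\{0,1\}^n\Big\}$$

*have the following properties.*

*(i) If $-M\le h\le0$, every point of $[0,1]$ is within $\omega$ of $\Sigma(h)$.*

*(ii) If $1\le h\le M$, the closed $3M^2\omega$-neighborhood of $\Sigma(h)$ has measure at most $\epsilon$.*

*Proof.* Take $\kappa=\epsilon/(4M)$ and $\omega=2^{-n}(1+\kappa Mn)$, with $n>1/\kappa$ to be chosen. Write $a_j=2^{-j}(1-\kappa jh)$.

(i) Here $2a_1\ge1$ and $0<a_j\le2a_{j+1}$. Starting from a point of $[0,1]$, subtract $a_1,a_2,\dots$ in turn whenever the result is nonnegative. By induction, the remainder after step $j$ is at most $a_j$. Finally, $a_n\le\omega$.

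(ii) Let $m=\lfloor1/(\kappa h)\rfloor\le1/\kappa$. For $j>m$, we have $|1-\kappa jh|\le\kappa M(j-m)$. Hence $\sum_{j>m}|a_j|\le2\kappa M2^{-m}$, and $\Sigma(h)$ is covered by $2^m$ intervals of that length. Its neighborhood has measure at most $\epsilon/2+6M^22^{1/\kappa}\omega$, which is at most $\epsilon$ for large $n$. ∎

### C.2 Proof of Theorem 4

Truncate the inputs to their first $P$ coordinates, and write $d=(x_i,y_i)_{i\le N}$. After an approximation in mean square, we may assume that $\mathcal A$ takes values in a finite set $\mathcal W$ of nonzero vectors.

Fix $0<\eta<\min_{w\in\mathcal W}\|w\|$. We construct $\mathcal B$ within distance $\eta$ of $\mathcal W$ so that, with probability at least $1-2\eta$, every minimizer is within $\eta$ of $\mathcal A(d)$. Since $\mathcal W$ is bounded, taking $\eta$ small then proves the theorem.

By inner regularity, there is a compact set $\mathcal K$ of datasets with probability at least $1-\eta$ and two further properties. Each set $\mathcal K\cap\{\mathcal A=w\}$ is compact, and $\langle x_i,w\rangle\ne0$ on $\mathcal K$ for all $i$ and all $w\in\mathcal W$.

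**Step 1: Describing $\mathcal A$ by finitely many checks.** A *check* for $w\in\mathcal W$ is a triple $(i,\phi,v)$, where $i$ is a row, $\phi:\mathbb R^2\to\mathbb R$ is affine and $v\in\mathbb R^P$. Its *trigger* is $\phi(y_i,\langle x_i,w\rangle)$ and its *ratio* is $\langle x_i,v\rangle/\langle x_i,w\rangle$. Its *score* is the smaller of the two, and is continuous on $\mathcal K$.

For distinct $d,d'\in\mathcal K$, some check for $w$ has score $-2$ at $d$ and $2$ at $d'$. To see this, take a row $i$ in which they differ.

- If the pairs $(y_i,\langle x_i,w\rangle)$ differ, choose $\phi$ with values $-2$ and $2$ on these pairs, and take $v=2w$.
- Otherwise, $x_i\ne x_i'$ have the same nonzero inner product with $w$, so they are linearly independent. Take $\phi\equiv2$, and choose $v$ with ratios $-2$ and $2$.

Fix $d\in\mathcal K$ and let $w=\mathcal A(d)$. By compactness, finitely many of these checks suffice to give a score above $1$ at every point of $\mathcal K\cap\{\mathcal A\ne w\}$. All of them score below $-1$ on a neighborhood of $d$. Call $w$, together with these checks, a *claim*.

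Covering $\mathcal K$ by finitely many such neighborhoods gives a finite list of claims. For every $d\in\mathcal K$:

- **(A)** Some claim has value $\mathcal A(d)$ and all its scores below $-1$.
- **(B)** Every claim whose value is not $\mathcal A(d)$ has a score above $1$.

List all the checks as $(i_l,\phi_l,v_l)$ for $l=1,\dots,T$, with repetitions so that each belongs to exactly one claim. Choose $M\ge1$ so that on $\mathcal K$ all ratios lie in $[-M,M]$, and $1/M\le|\langle x_i,w\rangle|\le M$ for all $i$ and $w$.

**Step 2: The weights and the losses.** For $l=1,\dots,T$ in turn, apply Lemma 10 with

$$\epsilon_l=\frac{\eta}{2M^2T\,2^{n_1+\dots+n_{l-1}}}$$

to obtain $\kappa_l,\omega_l,n_l$ and $\Sigma_l$. Let $p_1,\dots,p_T>0$ be scales, to be chosen below. For a claim with value $w$, define

$$E_l=\Big\{Mp_l\sum_{j=1}^{n_l}u_j2^{-j}(w-\kappa_ljv):\ u\in\{0,1\}^{n_l}\Big\},$$

where $v=v_l$ if check $l$ belongs to this claim, and $v=0$ otherwise. For $i=i_l$ and $d\in\mathcal K$,

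$$\langle x_i,E_l\rangle=p_l\lambda\,\Sigma_l(h),\qquad\lambda=M\langle x_i,w\rangle,\qquad h=\frac{\langle x_i,v\rangle}{\langle x_i,w\rangle},\qquad1\le|\lambda|\le M^2. \tag{7}$$

Let $\mathcal B$ be the union, over all claims, of the sets $w+E_1+\dots+E_T$.

A label–prediction pair $(y,z)$ *violates* check $l$ if $\phi_l(y,z)>0$ and $\operatorname{dist}(z/p_l,\mathbb Z)>2M^2\omega_l$. Set $\ell_i(y,z)=1$ if $(y,z)$ violates some check with $i_l=i$, and $\ell_i(y,z)=0$ otherwise.

**Step 3: Choosing the scales.** Consider the claim that owns check $l$, a vector $\beta'\in w+E_1+\dots+E_{l-1}$, and $i=i_l$. Let $B_{l,\beta'}$ be the event that $1\le|\lambda|\le M^2$, that $1\le h\le M$, and that

$$\operatorname{dist}\big(\langle x_i,\beta'\rangle/p_l+\lambda\Sigma_l(h),\ \mathbb Z\big)\le3M^2\omega_l.$$

We choose $p_1,p_2,\dots$ successively small so that three conditions hold.

1. Every element of $E_1+\dots+E_T$ has norm less than $\eta$. On $\mathcal K$, adding it to $w$ changes each trigger by less than $1$.
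2. On $\mathcal K$, every element of $E_{l+1}+\dots+E_T$ changes each prediction by at most $p_l\omega_l$.
3. Each event $B_{l,\beta'}$ has probability at most $2M^2\epsilon_l$.

The first two conditions hold if the scales decrease fast enough, since $\mathcal K$ is bounded. They ensure that $\beta'\ne0$.

For the third, let $p_l\to0$ with the earlier scales fixed. The pair $(x_i,\ \langle x_i,\beta'\rangle/p_l\bmod1)$ converges in law to $(x_i,U)$, with $U$ independent and uniform on $\mathbb R/\mathbb Z$. Indeed, its characteristic function at $(\xi,m)\in\mathbb R^P\times\mathbb Z$ is $\exp(-\|\xi+2\pi m\beta'/p_l\|^2/2)$, which tends to zero for $m\ne0$.

The event $B_{l,\beta'}$ says that this pair lies in a closed set that does not depend on $p_l$. By Lemma 10(ii), each section of that set at fixed $x_i$ has measure at most $M^2\epsilon_l$. The portmanteau theorem gives $\limsup_{p_l\to0}\mathbb P(B_{l,\beta'})\le M^2\epsilon_l$. There are finitely many $\beta'$, so the third condition can be met.

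By the choice of $\epsilon_l$, the union of all the events $B_{l,\beta'}$ has probability at most $\eta$.

**Step 4: A correct claim attains loss zero.** Let $d\in\mathcal K$, and take the claim given by (A). Choose its increments from $E_1,E_2,\dots$ in order.

If the claim owns check $l$ and its trigger is below $-1$, then condition 1 prevents a violation, and we choose any increment. Otherwise, $h\in[-M,0]$ in (7). Since $|\lambda|\ge1$, Lemma 10(i) provides an increment that brings the current prediction on row $i_l$, divided by $p_l$, within $M^2\omega_l$ of an integer. Later increments move it by at most $\omega_l$. Thus no check is violated.

**Step 5: Incorrect claims have positive loss.** Let $d\in\mathcal K$, and suppose that a vector from a claim with $w\ne\mathcal A(d)$ has loss zero. By (B), this claim owns a check $l$ whose trigger and ratio both exceed $1$.

The trigger stays positive by condition 1. The final prediction on row $i_l$, divided by $p_l$, must therefore be within $2M^2\omega_l$ of an integer. By condition 2 and (7), some event $B_{l,\beta'}$ occurs.

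Hence, with probability at least $1-2\eta$, the minimum loss is zero and every minimizer comes from a claim with value $\mathcal A(d)$. ∎

### C.3 Proof of Corollary 5

Take $P=\lfloor N/8\rfloor$, and average the two single-objective fits: $\tilde\theta_a=(1-a)\hat\theta_0+a\hat\theta_1$. Lemma 8 at $a=0$, together with the symmetry between the two objectives, gives $\mathbb E\|\tilde\theta_a-\theta_a\|^2\le C_1P^{-s}$ for all $a$.

Apply Lemma 9 with $\epsilon_1=0$ and a value $\alpha'\in(\alpha,3/5]$ such that $\alpha'^2L\le G+N^{-s}$. This yields a rule $\mathcal A$ with $\mathbb EL_2(\mathcal A)<\tau$ and $\mathbb EL_1(\mathcal A)\le G+O(N^{-s})$. Both expected losses are continuous in mean square, so Theorem 4 with small $\varepsilon$ gives the required pipeline.

Finally, $D\le L/4$. A sufficiently large $N=O(D^{-1/s})$ therefore satisfies $N\ge CL^{-1/s}$ and gives performance loss at most $G_E+D=G_I$. ∎
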